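# EXACT WORST-CASE LIMITS OF SELF-EXPANSION ON SELECTED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent backdoor defense searches the training set for subsets with small self-expansion error, a bootstrap estimate of how well a set generalizes to itself. We determine how much this search can distort the estimate. For binary classification on iid samples from a finite mixture, with fixed retention and resampling rates and in the large-sample limit, one explicit inequality decides, up to its boundary, which combinations of out-of-bag accuracy and true accuracy can occur. No learner or selection rule can violate the inequality. Every strictly feasible combination is attained, on a constructed distribution, by hinge loss minimization together with deletion of the highest-loss samples. For example, when labels are fair coins, deleting 1.6% of the data can bring the expected 10-fold cross-validation accuracy arbitrarily close to 100%, while deleting 1.5% cannot. We also obtain a sharp threshold for backdoors. Above it, every fixed-size minimizer of the hinge self-expansion error can contain almost all of the poison, even though the clean and poisoned data are strictly incompatible in expectation.

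## 1 OVERVIEW

*Defending against Backdoor Attacks using Ensembles of Weak Learners* (Anonymous), which we call the source paper, removes poison by finding sets that generalize to themselves. A learner is trained on a resample of a candidate set and scored on the whole set. The source paper's Theorem 4.5 shows that a set with the best score is entirely clean or entirely poisoned, and its Inverse Self-Paced Learning (ISPL) algorithm seeks the best set of a prescribed size.

The proof of that theorem needs clean and poisoned data to be incompatible on all subsets, including subsets chosen after inspecting the data. The motivation for the assumption, however, concerns distributions: learning one task should not help with the other. We ask how much can be guaranteed from knowledge about distributions alone. If a learner performs badly on fresh samples of some kind, how many samples of that kind can a self-expanding set contain?

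**Techniques** We treat deletion as a communication channel. A learner that sees a random part of a selected set learns something about the samples it did not see, because the selection depended on them. We call the amount of this information the **selection budget**. A PAC-Bayes sample compression argument shows that the budget limits the distortion (Theorem 4.2). Our main contribution is a construction that spends the whole budget with no asymptotic loss (Theorem 5.1). The distribution is designed for this purpose, but the procedure is ordinary. The learner picks the best single feature in each cell of a histogram, and the selected set is a global minimizer of the trimmed loss.

**Results** All results are asymptotic in the sample size and worst-case over learners and distributions. On random labels, deleting a fraction $\delta$ of the data raises the out-of-bag accuracy of the bootstrap with rate $\alpha$ to at most

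$$\tfrac12+\sqrt{\alpha e^{\alpha}\delta/2}+O(\delta),$$

and this is tight (Corollary 6.1). For backdoors, consider the source paper's subsampling rate $1/4$ and subset fraction $1/8$, with 1% of the data poisoned. A learner whose attack success rate is 0.1% *on every training set* can still place almost all of the poison in every minimizer of the hinge self-expansion error. At 0.05%, no learner admits a set with vanishing error that contains almost all of the poison (Theorem 6.2).

## 2 RELATED WORK

Jin et al. (2023) develop the same framework with a modified definition of self-expansion. Their separation theorem also quantifies over all subsets, while their experiments test incompatibility on randomly drawn subsets. Our results measure how different selected and random subsets can be.

The closest general upper bounds are those of Laviolette and Marchand (2007) for averages of sample-compressed classifiers. Theorem 4.2 applies their method to a mixture, and we claim no novelty for that method. Floyd and Warmuth (1995) and Hanneke and Kontorovich (2019) show that compression bounds are tight up to constant factors, the latter by a construction with independent blocks. Langford (2005) gives tightness examples for Occam-type bounds. In those settings the compression set or hypothesis is chosen directly. In ours, the selector can only delete, and the learner receives a random part of what remains. To our knowledge, no matching lower bound was known for this setting. Ours matches at every retention rate and resampling rate, with no constant-factor gap.

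It is well known that preprocessing can bias cross-validation (Ambroise and McLachlan, 2002; Moscovich and Rosset, 2022), and Broderick et al. (2020) approximate the effect of dropping a few samples on smooth estimators. We find the exact worst case for deletion. Nachum et al. (2026) study minimax limits of cross-validation without selection.

Our construction borrows random coding from information theory. The selected set serves both as a description of the labels and as the input to a channel whose state is known to the encoder. This combines ideas of Wyner and Ziv (1976) and Gel'fand and Pinsker (1980), in the manner of hybrid coding (Minero et al., 2015). The steps specific to our problem are to find a code that meets the compression bound and to realize its encoder and decoder as trimming and empirical risk minimization.

## 3 BACKGROUND AND SETTING

Labels lie in $\{-1,+1\}$, and a real-valued model $f$ is correct on $(x,y)$ if $yf(x)>0$. The hinge loss of a margin $z=yf(x)$ is $\ell(z)=\max(0,1-z)$. Logarithms are natural, $H$ denotes entropy, and $\mathrm{kl}$ denotes binary relative entropy. We set $\mathrm{kl}_+(u\|p)=\mathrm{kl}(u\|p)$ if $u>p$, and $\mathrm{kl}_+(u\|p)=0$ otherwise. "With high probability" means with probability tending to one as $n\to\infty$.

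### 3.1 Data and resampling model

The dataset $S$ consists of $n$ iid samples from a mixture of $\mathcal D_1,\dots,\mathcal D_J$ with fixed positive weights $w_1,\dots,w_J$. For $V\subseteq S$, we write $V_j$ for the members of $V$ drawn from $\mathcal D_j$. The accuracy of $f$ on $\mathcal D_j$ is $\mathrm{acc}_j(f)$.

A selected set $V$ may depend on $S$ in any way. We resample from $V$ and run a possibly randomized learner $\mathcal A$, which may know $n$ but sees only the resample. The set $U\subseteq V$ of distinct samples drawn is the *bag*.

**Assumption 3.1** (Resampling). *There is a constant $\kappa\in(0,1)$ such that:*

*(1) The law of $|U|$ depends only on $|V|$, and $|U|/|V|\to\kappa$ in probability as $|V|\to\infty$.*

*(2) Given its size, $U$ is a uniform subset of $V$. Given $U$, the law of the order and multiplicities of its indices depends only on $U$ and $|V|$.*

The source paper's bootstrap makes $\alpha|V|$ draws with replacement, so $\kappa=1-e^{-\alpha}$. Rounding the number of draws does not affect our results. For cross-validation with $F$ random folds, $U$ is the complement of a random fold and $\kappa=1-1/F$. We write $\Lambda=\ln\frac1{1-\kappa}$, which equals $\alpha$ for the bootstrap.

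### 3.2 Objective

Let $f$ be the trained model. We compare the *out-of-bag accuracy* with the *true accuracy*:

$$\mathrm{oob}_j(V):=\frac{\mathbb E\,\#\{i\in V_j\setminus U: y_if(x_i)>0\}}{\mathbb E\,|V_j\setminus U|},\qquad \mathrm{acc}_j(V):=\mathbb E\,\mathrm{acc}_j(f).$$

The expectations are over the resample and the learner, with $S$ and $V$ fixed.

The self-expansion error $\epsilon(V;\alpha)$ is the expected average loss of $f$ on $V$ under the bootstrap. Its variant $\epsilon(V|T;\alpha)$ adds the set $T$ to the training data. For any loss that dominates the zero-one loss, as $|V|\to\infty$,

$$\epsilon(V;\alpha)\ \ge\ (1-\kappa+o(1))\sum_j\frac{|V_j|}{|V|}\bigl(1-\mathrm{oob}_j(V)\bigr).\tag{1}$$

Equality holds for the zero-one loss if the learner fits its training set. The objective of ISPL (Equation 13 of the source paper) is

$$\min\{\epsilon(V;\alpha):V\subseteq S,\ |V|=\lfloor\beta n\rfloor\}.\tag{2}$$

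**Definition 3.2** (Profiles). *A profile is a list of triples $(\beta_j,a_j,p_j)\in(0,1]^3$, one for each component. A set $V$ realizes the profile within $\eta$ if, for every $j$,*

$$\Bigl|\frac{|V_j|}{w_jn}-\beta_j\Bigr|\le\eta,\qquad \mathrm{oob}_j(V)\ge a_j-\eta,\qquad \mathrm{acc}_j(V)\le p_j+\eta.$$

Thus $V$ retains a fraction $\beta_j$ of component $j$ and appears to have accuracy at least $a_j$ there, while its true accuracy is at most $p_j$. Our goal is to decide which profiles can be realized.

## 4 THE SELECTION BUDGET

**Definition 4.1** (Budget and deficit). *For $\beta,a,p\in(0,1]$, let*

$$B(\beta):=H(\kappa\beta)-\beta H(\kappa),\qquad r(\beta):=\frac{(1-\kappa)\beta}{1-\kappa\beta},$$

$$\Phi(\beta,a,p):=(1-\kappa\beta)\,\mathrm{kl}_+\bigl(r(\beta)a\,\|\,p\bigr)-B(\beta).$$

*The deficit of a profile is $\sum_jw_j\Phi(\beta_j,a_j,p_j)$.*

The budget $B(\beta)$ is the mutual information between the events that a sample is retained and that it enters the bag. It is positive for $0<\beta<1$. Of the $(1-\kappa\beta)n$ samples that the learner does not see, a fraction $r(\beta)$ are retained. The first term of $\Phi$ is therefore the information needed to be correct on a fraction $a$ of the retained, unseen samples. The function $\Phi$ is continuous on $(0,1]^3$.

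**Theorem 4.2** (Profiles with positive deficit are impossible). *Fix a profile with positive deficit. There is $\eta>0$ such that, for any distributions and any learner, both allowed to depend on $n$, with high probability no subset of $S$ realizes the profile within $\eta$.*

All proofs appear in Appendix A.

**Remark 1** Theorem 4.2 constrains only the sum over components. It leaves open the possibility that deleting clean samples pays for predictions on poisoned samples. The next section shows that this transfer is possible at no loss.

## 5 ATTAINING THE BUDGET BY TRIMMING

Fix integers $b$ and $M$. An input is $x=(x_0,x_1,\dots,x_M)\in[0,1]\times\mathbb R^M$. We divide $[0,1]$ into $K=\lfloor n/b\rfloor$ equal *cells*. A model $\theta\in[M]^K$ predicts $f_\theta(x)=x_{\theta_t}$ when $x_0$ lies in cell $t$.

The *cell learner* performs empirical risk minimization over this family. In each cell it picks the feature with the least total hinge loss on the distinct training samples, breaking ties by smallest index. Algorithm 1 gives the selection rule.

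**Algorithm 1** Trimming

```
Input: dataset S, cap C > 0
Output: retained set V
1: V ← ∅
2: for each cell do
3:     k* ← the smallest k minimizing Σ min(ℓ(y_i x_ik), C) over the cell
4:     add to V the samples i in the cell with ℓ(y_i x_ik*) < C
5: end for
```

Algorithm 1 takes $O(Mn)$ time. It minimizes

$$\sum_{i\in V}\ell(y_if_\theta(x_i))+C(n-|V|)$$

jointly over $\theta$ and $V$, which is the self-paced objective of Kumar et al. (2010). Its output therefore has the least trimmed loss among all sets of its size. This is the quantity that ISPL decreases in Proposition 5.1 of the source paper.

**Theorem 5.1** (Profiles with negative deficit are attained). *Fix a profile with negative deficit and $\eta>0$. There are $b,M,C$ and distributions $\mathcal D_1,\dots,\mathcal D_J$, all independent of $n$, such that:*

*(1) Every model satisfies $\mathrm{acc}_j(f_\theta)\le p_j$ for all $j$.*

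*(2) For the cell learner, the output of Algorithm 1 realizes the profile within $\eta$ with high probability.*

*If $J=1$ and $p_1=1/2$, the label can be taken to be a fair coin independent of the input.*

The features are random. Trimming finds one that happens to fit a cell unusually well and deletes its few very large losses. Every competing feature still has large losses among the retained samples, or else fits them less well. When the deficit is negative, a random bag almost always contains enough of this evidence to eliminate all the competitors. The learner then recovers a feature that was chosen using the out-of-bag labels.

**Remark 2** We can make the cell learner fit its training set by memorizing it. Since $x_0$ is continuous, this changes neither the out-of-bag accuracy nor the true accuracy. Equation 1 then converts Theorems 4.2 and 5.1 into matching bounds on the zero-one self-expansion error.

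## 6 CONSEQUENCES

### 6.1 Random labels

For $0<\beta<1$, let $a^*(\beta):=\sup\{a\le1:\Phi(\beta,a,1/2)<0\}$.

**Corollary 6.1** (Apparent accuracy on pure noise). *Let $J=1$ and let the labels be fair coins independent of the inputs. If $a<a^*(\beta)$, then for every $\eta>0$ some input distribution and learner realize $(\beta,a,1/2)$ within $\eta$ with high probability. If $a>a^*(\beta)$, this is impossible for small $\eta$. Furthermore:*

*(1) $a^*(\beta)=1$ if and only if $\beta\le\beta^*$, where $\beta^*$ is the unique root in $\bigl(\frac1{2-\kappa},1\bigr)$ of*

$$H(\beta)=(1-\kappa\beta)\ln2.$$

*(2) As $\delta\to0$,*

$$a^*(1-\delta)=\frac12+\sqrt{\frac{\Lambda\delta}{2(1-\kappa)}}+O(\delta).$$

For a fixed classifier, deleting a fraction $\delta$ of the data changes the measured accuracy by only $O(\delta)$. Retraining on the selected data raises the worst case to order $\sqrt\delta$.

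*Table 1: Rounded values of the formulas in Corollary 6.1. The true accuracy is always 50%.*

| Resampling | $a^*$ after deleting 1% | Deletion $1-\beta^*$ needed for $a^*=1$ |
|---|---|---|
| Bootstrap, $\alpha=1/4$ | 54.7% | 26.8% |
| 5 folds | 72.8% | 3.73% |
| 10 folds | 89.2% | 1.52% |

### 6.2 Backdoor poison

Let $\mathcal D_1$ be clean and $\mathcal D_2$ poisoned, with weights $1-\rho$ and $\rho$. Poisoned samples carry the attacker's label, so $\mathrm{acc}_2(f)$ is the attack success rate. We use the bootstrap throughout this subsection.

We call the two distributions *strictly incompatible in expectation* if

$$\mathbb E\,\epsilon(S'|T;\alpha)>\mathbb E\,\epsilon(S';\alpha)$$

whenever $S'$ and $T$ are independent iid samples from different components, of any fixed sizes with $\alpha|S'|\ge1$ and $|T|\ge1$. This is the distributional counterpart of the source paper's Property 4.4.

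**Theorem 6.2** (Threshold for absorbing the poison). *Let $0<\rho<\beta<1$ and $0<s<1$, and define*

$$s^*:=\exp\left(-\frac{1-\rho}{(1-\kappa)\rho}\,B\Bigl(\frac{\beta-\rho}{1-\rho}\Bigr)\right).$$

*(1) If $s<s^*$, there is $\eta>0$ with the following property. Take any distributions, any loss dominating the zero-one loss, and any learner whose models all have attack success rate at most $s$. With high probability, every set of size $\lfloor\beta n\rfloor$ that contains at least a fraction $1-\eta$ of the poison has self-expansion error greater than $\eta$.*

*(2) If $s>s^*$, then for every $\eta\in(0,1)$ there are distributions and a cell learner such that, with the hinge loss:*

- *every model has clean accuracy $1$ and attack success rate $s$;*
- *the distributions are strictly incompatible in expectation;*
- *with high probability, every minimizer of Equation 2 has error at most $\eta$ and contains at least a fraction $1-\eta$ of the poison.*

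*In part (2), the attacker flips the label of a clean sample and overwrites each of $x_1,\dots,x_M$ with the new label, independently with probability $s$. The loss is bounded by $2$.*

The source paper uses $\alpha=1/4$ and $\beta=1/8$, and poisons 0.5%, 1% or 2% of the dataset. The corresponding thresholds $s^*$ are about $2.6\times10^{-7}$, $6.2\times10^{-4}$ and $0.03$.

**Remark 3** Voting on components does not repair the example. If $\rho<\beta/2$, then with high probability every minimizer has a clean majority. Every model is correct on all clean samples, so every weak learner has error below $1/2$ on the minimizer. The component is accepted together with its poison.

**Remark 4** As $\alpha\to0$, we have $B(\beta)\sim\alpha\beta\ln(1/\beta)$ and hence $s^*\to1$. For any fixed $s<1$, part (1) therefore applies at a sufficiently small subsampling rate.

### 6.3 Discussion

Theorem 6.2 does not contradict Theorem 4.5 of the source paper. That theorem assumes incompatibility on all subsets and regularity of the learning curve, and it minimizes without a size constraint. Our example shows that incompatibility in expectation, even together with a small attack success rate, does not give a homogeneity guarantee for the objective of ISPL.

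In the example, each clean sample has an arbitrarily small unavoidable hinge loss, which makes the minimizers prefer poison. Under the zero-one loss, the same sets have error at most $\eta$ but need not be exact minimizers.

The number of features $M$ is constant in $n$, but it is exponential in the cell size $b$ and can be very large. We make no claim that neural networks on natural images approach these limits, or that the local search in ISPL reaches the global minimizers.

## 7 CONCLUSION

Optimizing a resampling estimate over subsets lets the choice of subset carry information about held-out labels. For iid mixtures at fixed rates, we determined the worst-case effect in the large-sample limit and showed that loss-based trimming attains it. A guarantee that uses only the size of a selected set and its out-of-bag accuracies cannot improve on Theorem 4.2. Stronger guarantees require further assumptions on the learner, the data, or the selection rule.

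## REFERENCES

C. Ambroise and G. J. McLachlan. Selection bias in gene extraction on the basis of microarray gene-expression data. *PNAS*, 2002.

Anonymous. Defending against backdoor attacks using ensembles of weak learners. Manuscript under double-blind review.

T. Broderick, R. Giordano, and R. Meager. An automatic finite-sample robustness metric: When can dropping a little data make a big difference? arXiv:2011.14999, 2020.

S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21:269–304, 1995.

S. I. Gel'fand and M. S. Pinsker. Coding for channel with random parameters. *Problems of Control and Information Theory*, 1980.

S. Hanneke and A. Kontorovich. A sharp lower bound for agnostic learning with sample compression schemes. *ALT*, 2019. arXiv:1805.08140.

C. Jin, M. Sun, and M. Rinard. Incompatibility clustering as a defense against backdoor poisoning attacks. *ICLR*, 2023. arXiv:2105.03692.

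M. P. Kumar, B. Packer, and D. Koller. Self-paced learning for latent variable models. *NeurIPS*, 2010.

J. Langford. Tutorial on practical prediction theory for classification. *JMLR*, 2005.

F. Laviolette and M. Marchand. PAC-Bayes risk bounds for stochastic averages and majority votes of sample-compressed classifiers. *JMLR*, 8:1461–1487, 2007.

P. Minero, S. H. Lim, and Y.-H. Kim. A unified approach to hybrid coding. *IEEE Transactions on Information Theory*, 2015.

A. Moscovich and S. Rosset. On the cross-validation bias due to unsupervised preprocessing. *JRSS B*, 2022. arXiv:1901.08974.

I. Nachum, R. Urbanke, and T. Weinberger. Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859, 2026.

A. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Transactions on Information Theory*, 1976.

## A DEFERRED PROOFS

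### A.1 The upper bound

*Proof of Theorem 4.2.* Let $\psi(p,\lambda)=\ln(1-p+pe^\lambda)$. For $\lambda\ge0$, this function lies in $[0,\lambda]$ and is nondecreasing and concave in $p$. We also have $\mathrm{kl}_+(u\|p)=\sup_{\lambda\ge0}\{\lambda u-\psi(p,\lambda)\}$. Since the deficit is positive, we can fix finite $\lambda_j\ge0$ such that

$$\sum_jw_j\bigl[\lambda_j(1-\kappa)\beta_ja_j-(1-\kappa\beta_j)\psi(p_j,\lambda_j)\bigr]>\sum_jw_jB(\beta_j).\tag{3}$$

Condition on the component of each sample and put $n_j=|S_j|$. With high probability, $|n_j/n-w_j|\le\eta$ for all $j$. For a set $U\subseteq S$ and a model $f$, define

$$Z(U,f)=\sum_j\Bigl[\lambda_j\,\#\{i\in S_j\setminus U:y_if(x_i)>0\}-|S_j\setminus U|\,\psi(\mathrm{acc}_j(f),\lambda_j)\Bigr].$$

Take $m\le n$ and $u=(u_1,\dots,u_J)$ such that $u_j\le n_j$ and $\sum_ju_j$ is a possible bag size for a set of size $m$. Define a law $\mu_{m,u}$ on pairs $(U,f)$ as follows. Draw $U$ uniformly among subsets of $S$ with $|U_j|=u_j$, generate the training sequence from $(U,m)$ as in Assumption 3.1, and run $\mathcal A$.

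For a fixed index set $U$, the model is independent of the samples outside $U$. Hence $\mathbb E_S\mathbb E_{\mu_{m,u}}e^Z=1$. By Markov's inequality and a union bound, with probability at least $1-1/n$,

$$\mathbb E_{\mu_{m,u}}e^Z\le(n+1)^{J+2}\quad\text{for all }m,u.$$

Fix such an $S$ and any $V\subseteq S$, and put $m_j=|V_j|$. When we resample from $V$ and condition on the counts $u$, the law of $(U,f)$ is $\mu_{|V|,u}$ conditioned on $U\subseteq V$. This event has probability $\prod_j\binom{m_j}{u_j}/\binom{n_j}{u_j}$. Jensen's inequality gives

$$\mathbb E[Z\mid u]\le\sum_j\ln\frac{\binom{n_j}{u_j}}{\binom{m_j}{u_j}}+(J+2)\ln(n+1).\tag{4}$$

Suppose that $V$ realizes the profile within $\eta$. In the rest of this proof, $o(1)$ denotes a term that is arbitrarily small for small $\eta$ and large $n$, uniformly over $V$, the distributions and the learner.

Assumption 3.1 and the hypergeometric variance bound give $\mathbb E|u_j-\kappa m_j|=o(n)$. Since $\ln\binom Nu=NH(u/N)+O(\ln n)$ for $N\le n$, the expectation of the right side of Equation 4 is

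$$n\Bigl(\sum_jw_jB(\beta_j)+o(1)\Bigr).$$

On the left side, the expected number of correct predictions in $S_j\setminus U$ is at least

$$\mathrm{oob}_j(V)\,\mathbb E|V_j\setminus U|\ge n\bigl(w_j(1-\kappa)\beta_ja_j-o(1)\bigr).$$

The boundedness, concavity and monotonicity of $\psi$ give

$$\mathbb E\bigl[|S_j\setminus U|\,\psi(\mathrm{acc}_j(f),\lambda_j)\bigr]\le n\bigl(w_j(1-\kappa\beta_j)\psi(p_j,\lambda_j)+o(1)\bigr).$$

Substituting these estimates into the expectation of Equation 4 contradicts Equation 3. □

### A.2 The construction

A *design* consists of numbers $\beta_j\in(0,1)$, $a_j\in(0,1]$ and $q_j\in(0,r_ja_j)$, where $r_j=r(\beta_j)<1$, such that $\sum_jw_j\Phi(\beta_j,a_j,q_j)<0$.

We use three symbols, $+$, $-$ and $\bot$, which stand for retained and correct, retained and wrong, and deleted. Define the following laws on $(+,-,\bot)$:

$$P_j=\bigl(\beta_ja_j,\ \beta_j(1-a_j),\ 1-\beta_j\bigr),$$

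$$P_j^{\rm in}=(a_j,\ 1-a_j,\ 0),\qquad P_j^{\rm out}=\bigl(r_ja_j,\ r_j(1-a_j),\ 1-r_j\bigr),$$

$$Q_j(+)=q_j,\qquad Q_j(\sigma)=\frac{1-q_j}{1-r_ja_j}P_j^{\rm out}(\sigma)\quad\text{for }\sigma\in\{-,\bot\}.$$

If $a_j=1$, the symbol $-$ is omitted from component $j$. Put

$$\iota_j(\sigma)=\ln\frac{P_j(\sigma)}{Q_j(\sigma)},\qquad \lambda_j=\ln\frac{r_ja_j(1-q_j)}{q_j(1-r_ja_j)}>0.$$

The ratio $P_j/P_j^{\rm out}$ equals $1-\kappa\beta_j$ at $\bot$ and $(1-\kappa\beta_j)/(1-\kappa)$ at the other symbols. Therefore

$$\iota_j(-)-\iota_j(\bot)=\Lambda,\qquad \iota_j(+)-\iota_j(\bot)=\Lambda+\lambda_j.\tag{5}$$

Finally, define

$$R=\sum_jw_j\mathrm{KL}(P_j\|Q_j),\qquad G=\sum_jw_j\kappa\beta_j\mathrm{KL}(P_j^{\rm in}\|Q_j).$$

**Lemma A.1.** *For every design, $R-G=\sum_jw_j\Phi(\beta_j,a_j,q_j)<0$.*

*Proof.* Drop the index $j$. We have $P=\kappa\beta P^{\rm in}+(1-\kappa\beta)P^{\rm out}$. Linearity of cross-entropy gives

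$$\mathrm{KL}(P\|Q)-\kappa\beta\,\mathrm{KL}(P^{\rm in}\|Q)=(1-\kappa\beta)\mathrm{KL}(P^{\rm out}\|Q)-\bigl[H(P)-\kappa\beta H(P^{\rm in})-(1-\kappa\beta)H(P^{\rm out})\bigr].$$

Draw a symbol from $P$ and, unless it is $\bot$, put it in the bag with probability $\kappa$. The bracket is the mutual information between the symbol and the bag indicator, so it equals $H(\kappa\beta)-\beta H(\kappa)=B(\beta)$. The laws $Q$ and $P^{\rm out}$ are proportional on $\{-,\bot\}$, so $\mathrm{KL}(P^{\rm out}\|Q)=\mathrm{kl}(ra\|q)$. □

**The distributions.** Set $M=\lceil\exp(bR+2b^{2/3})\rceil$. To sample from $\mathcal D_j$, independently draw a uniform label $y$, a uniform $x_0\in[0,1]$, and symbols $\sigma_1,\dots,\sigma_M\sim Q_j$. For each $k$, independently draw a margin $z_k$ from a finitely supported law that depends on $(j,\sigma_k)$, and set $x_k=yz_k$. Every model then has the same accuracy $\Pr[z_1>0]$ and the same hinge risk on $\mathcal D_j$.

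We call the margin laws *valid* for a cap $C$ if there is $\gamma>0$ such that:

- **(V1)** The margins of $+$ are positive, and every margin of $\sigma\in\{+,-\}$ has loss $C-\gamma(\iota_j(\sigma)-\iota_j(\bot))$.
- **(V2)** Every margin of $\bot$ has loss greater than $C$. Unless all $a_j$ equal $1$, this loss is also greater than $2bC$.

By Equation 5, each of the following choices is valid.

*Choice I (any design).* Take $\gamma=1/\max_j\lambda_j$, $h=\frac12\gamma\min_j\lambda_j$ and $C=1+h+\gamma\Lambda$. The margins of $+$, $-$ and $\bot$ are $\gamma\lambda_j-h$, $-h$ and $-2bC$, respectively. Every model has accuracy $q_j$ on $\mathcal D_j$.

*Choice II ($J=1$ and $q_1=1/2$).* Take $\gamma=2/\lambda_1$ and $C=2+\gamma\Lambda$. The margins of $-$ and $\bot$ are $-1$ and $-2bC$. The margin of $+$ is $1$ with probability $2Q_1(-)$ and $2bC$ with probability $2Q_1(\bot)$. The law of $z_k$ is symmetric, so $y$ is independent of $x$.

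*Choice III (all $a_j=1$).* Take any $C\in(0,1/2]$ and $\gamma=C/\max_j(\Lambda+\lambda_j)$. The margin of $+$ is $v_j=1-C+\gamma(\Lambda+\lambda_j)\in(1/2,1]$. The margins of $\bot$ may be any numbers at most $1/4$.

**Lemma A.2** (One cell). *Fix a design and, for each $b$, valid margin laws. Let a cell contain independent $\mathrm{Poisson}(w_jb)$ numbers of samples from the $\mathcal D_j$. Run Algorithm 1 on the cell, and put each retained sample in the bag independently with probability $\kappa$. Let $N_{j\sigma}$ count the samples from $\mathcal D_j$ whose symbol at feature $k^*$ is $\sigma$. As $b\to\infty$, we have $N_{j\sigma}/b\to w_jP_j(\sigma)$ in probability, and the learner picks $k^*$ with probability tending to one.*

*Proof.* Condition on component sizes within $b^{3/5}$ of their means, an event whose probability tends to one. For large $b$ the cell then has at most $2b$ samples. Write $j(i)$ for the component of sample $i$ and $\sigma_{ik}$ for its symbols.

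We first express both algorithms in terms of symbols. By validity, the capped loss of each symbol is $C+\gamma\iota_j(\bot)-\gamma\iota_j(\sigma)$. Thus $k^*$ maximizes

$$I_k=\sum_i\iota_{j(i)}(\sigma_{ik}),$$

and sample $i$ is retained exactly when $\sigma_{ik^*}\ne\bot$.

Mark each sample independently with probability $\kappa$. Let $U^k$ be the set of marked samples with $\sigma_{ik}\ne\bot$, so that the bag is $U^{k^*}$. Define

$$W^k_l=\sum_{i\in U^k}\ln\frac{P^{\rm in}_{j(i)}(\sigma_{il})}{Q_{j(i)}(\sigma_{il})},$$

which is $-\infty$ if feature $l$ has a $\bot$ on $U^k$.

A feature with a $\bot$ on the bag has strictly larger training loss than $k^*$. If some $a_j<1$, this is because one $\bot$ costs more than $2bC$, which bounds the total loss of $k^*$. If all $a_j=1$, it is because $k^*$ has symbol $+$ throughout the bag, and $+$ costs strictly less than $\bot$. Among features with no $\bot$ on the bag, (V1) shows that the training loss of $l$ is $-\gamma W^{k^*}_l$ plus a term independent of $l$. So the learner picks $k^*$ whenever $W^{k^*}_l<W^{k^*}_{k^*}$ for all $l\ne k^*$.

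Fix $\xi>0$. Call feature $k$ *high* if $I_k\ge bR-b^{2/3}$. Call it *bad* if one of its symbol counts differs from $w_jP_j(\sigma)b$ by more than $\xi b$, or if $W^k_l\ge W^k_k$ for some $l\ne k$. It suffices to show that, with probability tending to one, some feature is high and no high feature is bad.

Let $\widetilde\Pr$ be the law under which the symbols of feature $1$ are drawn from $P_{j(i)}$ instead of $Q_{j(i)}$. Its density with respect to $\Pr$ is $e^{I_1}$. Under $\widetilde\Pr$, the variable $I_1$ has mean $bR+O(b^{3/5})$ and variance $O(b)$. By Chebyshev's inequality, it lies within $b^{2/3}$ of $bR$ with probability at least $1/2$ for large $b$. Hence

$$\Pr[1\text{ is high}]\ge\tfrac12e^{-bR-b^{2/3}}.$$

The features have independent symbols, so the probability that none is high is at most $\exp(-\frac12e^{b^{2/3}})$.

Under $\widetilde\Pr$, the variable $W^1_1$ is a sum of independent bounded terms with mean $bG+O(b^{3/5})$, and $G>R$ by Lemma A.1. By Hoeffding's inequality, except with probability $e^{-\Omega(b)}$, the symbol counts of feature $1$ are within tolerance and $W^1_1\ge b(R+G)/2$. Given the marks and the symbols of feature $1$, we have $\mathbb E\,e^{W^1_l}=1$ for each $l\ne1$. Markov's inequality and a union bound yield

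$$\widetilde\Pr[1\text{ is bad}]\le e^{-\Omega(b)}+Me^{-b(R+G)/2}=e^{-\Omega(b)}.$$

Changing measure back and summing over the features gives

$$\Pr[\text{some feature is high and bad}]\le Me^{-bR+b^{2/3}}\,\widetilde\Pr[1\text{ is bad}]\le2e^{3b^{2/3}-\Omega(b)}\to0.\qquad\square$$

**Lemma A.3** (All cells). *Fix a design, valid margin laws for each $b$, $\xi>0$ and $t\in(0,1]$. For every sufficiently large fixed $b$, the output $V$ of Algorithm 1 satisfies the following with high probability.*

*(1) In the first $\lceil tK\rceil$ cells, the number of samples from $\mathcal D_j$ with symbol $\sigma$ at their cell's feature $k^*$ is within $\xi n$ of $tw_jP_j(\sigma)n$.*

*(2) Let $V'\subseteq S$ be any set with $|V'|\ge\sqrt n$, and train on a resample of $V'$. Say that a cell fails if $V'$ and $V$ agree on it but the learner does not pick its $k^*$. The expected number of samples in failed cells is at most $\xi n$.*

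*Proof.* Let $N$ be the size of the cell in Lemma A.2. The variables $N/b$ are uniformly integrable, so for large $b$,

$$|\mathbb EN_{j\sigma}-w_jP_j(\sigma)b|\le\xi b/2,\qquad \mathbb E[N\,\mathbf 1\{\text{the learner does not pick }k^*\}]\le\xi b/2.$$

Fix such a $b$. The *contents* of a cell are the components, symbols and margins of its samples. As $n\to\infty$, the contents of any two cells converge in total variation to two independent copies of the Poisson cell, and the cell sizes have bounded fourth moments. Let $g$ be a function of the contents with $|g|\le N$. By Chebyshev's inequality, the average of $g$ over the first $\lceil tK\rceil$ cells, or over all cells, converges in probability to its Poisson expectation. Taking $g=N_{j\sigma}$ proves (1).

If $V'$ and $V$ agree on a cell, its failure probability $\varphi_m$ depends only on its contents and on $m=|V'|$. We set $\varphi_m=0$ if $m$ is too small for agreement to be possible. By Assumption 3.1, the bag indicators of any fixed number of samples converge in law to independent Bernoulli($\kappa$) variables as $m\to\infty$. Thus $\varphi_m$ converges pointwise to the conditional failure probability in Lemma A.2.

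By dominated convergence, there is $m_0$ such that $g=N\sup_{m\ge m_0}\varphi_m$ has Poisson expectation at most $3\xi b/4$. Averaging this $g$ over all cells proves (2) for all $V'$ simultaneously. □

*Proof of Theorem 5.1.* By continuity, we can lower each $\beta_j$ that equals $1$ by less than $\eta/2$ while keeping the deficit negative. If $p_j<r_ja_j$, set $q_j=p_j$. Otherwise take $q_j$ just below $r_ja_j$, which changes $\Phi$ by an arbitrarily small amount. This gives a design with $q_j\le p_j$, and Choice I gives part (1).

Apply Lemma A.3 with $t=1$ and $V'=V$. The size of $V_j$ is within $2\xi n$ of $w_j\beta_jn$, and at least $(w_j\beta_ja_j-\xi)n$ of its members have symbol $+$ at $k^*$. Each is out of the bag with probability $1-\kappa+o(1)$ and is classified correctly unless its cell fails. Hence

$$\mathrm{oob}_j(V)\ge\frac{(1-\kappa)(w_j\beta_ja_j-\xi)-\xi}{(1-\kappa)(w_j\beta_j+2\xi)}-o(1).$$

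Taking $\xi$ small proves part (2). This argument applies to any valid margin laws.

Now let $J=1$ and $p_1=1/2$. A negative deficit forces $\beta_1<1$, and it suffices to realize the profile with a larger $a_1$.

If $r_1>1/2$, raise $a_1$ if necessary so that $r_1a_1$ just exceeds $1/2$. The deficit stays negative, and we use Choice II.

If $r_1\le1/2$, take $a_1=1$ and $q_1$ just below $r_1$. Use Choice III, with the margins $v_1$ and $-v_1$ each having total probability $q_1$, and the margins $\pm1/4$ each having total probability $1/2-q_1$.

In both cases the margins are symmetric, so the label is independent of the input. □

### A.3 The consequences

*Proof of Corollary 6.1.* The function $a\mapsto\Phi(\beta,a,1/2)$ equals $-B(\beta)<0$ while $r(\beta)a\le1/2$, and it is strictly increasing afterwards. Theorems 4.2 and 5.1 therefore give the first claim.

We have $r(\beta)\le1/2$ exactly when $\beta\le1/(2-\kappa)$, and in that case $a^*(\beta)=1$. Expanding the mutual information in the other order gives $B(\beta)=H(\beta)-(1-\kappa\beta)H(r(\beta))$. So for $\beta\ge1/(2-\kappa)$,

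$$\Phi(\beta,1,1/2)=(1-\kappa\beta)\ln2-H(\beta).$$

This function is strictly convex, negative at $1/(2-\kappa)$, and positive at $1$. This proves (1).

For (2), note that $B(1)=0$ and $B'(1)=-\Lambda$. For small $\delta$, the equation $\Phi(1-\delta,a^*,1/2)=0$ thus reads

$$\mathrm{kl}(ra^*\|1/2)=\frac{\Lambda\delta}{1-\kappa}+O(\delta^2).$$

The claim follows from $\mathrm{kl}(1/2+x\|1/2)=2x^2+O(x^4)$ and $r=1-O(\delta)$. □

*Proof of Theorem 6.2.* Consider the profile with clean triple $\bigl(\frac{\beta-\rho}{1-\rho},1,1\bigr)$ and poisoned triple $(1,1,s)$. Its deficit is

$$\rho(1-\kappa)\ln\frac1s-(1-\rho)B\Bigl(\frac{\beta-\rho}{1-\rho}\Bigr)=\rho(1-\kappa)\ln\frac{s^*}s.$$

With high probability, $|S_2|=(\rho+o(1))n$. By Equation 1, a set of size $\lfloor\beta n\rfloor$ with error at most $\eta$ and at least a fraction $1-\eta$ of the poison then realizes this profile within $O(\eta)$. Part (1) follows from Theorem 4.2.

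*The example for part (2).* Take $a_1=a_2=1$ and $q_2=s$. Choose $\beta_2\in(1-\eta/2,1)$ close to $1$, and set $\beta_1=(\beta-\rho\beta_2)/(1-\rho)$. Then choose $q_1$ just below $r_1$. Since $s>s^*$, continuity shows that these numbers form a design. Since $\lambda_1\to0$ as $q_1\to r_1$, we can also arrange that $\lambda_1<\lambda_2$.

Use Choice III with $C=\eta/2$. Then $v_2=1$, and $\ell_0:=1-v_1\in(0,\eta/2)$ does not depend on $b$. Give the clean symbol $\bot$ the margin $1/4$. Give the poisoned symbol $\bot$ the margin $-v_1$ with probability $q_1$ and $-1/4$ otherwise.

A poisoned margin is thus $1$ with probability $s$, and is otherwise the negative of a clean margin. This is the attack described in the theorem. Every model has clean accuracy $1$ and attack success rate $s$, and all losses are at most $2$.

*Incompatibility.* Split the loss on $S'$ into its parts inside and outside the bag $U$. The samples outside $U$ are independent of the model, and all models have the same risk on each component. So adding $T$ does not change the expected loss outside $U$. The model $\mathcal A(U)$ minimizes the loss on $U$, so adding $T$ never lowers the loss inside $U$.

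It remains to find an event of positive probability on which the loss inside $U$ rises. Suppose that some $i\in U$ and $i'\in T$ share a cell, and that each other sample has all of its $M$ margins equal.

- If $S'$ is clean, let $i$ have margins $(\frac14,v_1,\dots,v_1)$ and let $i'$ have margins $(1,-\frac14,\dots,-\frac14)$. After $T$ is added, feature $1$ is the unique minimizer.
- If $S'$ is poisoned, let $i$ have margins $(-v_1,-\frac14,\dots,-\frac14)$ and let $i'$ have margins $(v_1,\frac14,\dots,\frac14)$. After $T$ is added, all features tie and feature $1$ is picked.

In both cases feature $1$ is strictly worse on $U$ than feature $2$. This proves strict incompatibility in expectation.

*The minimizers.* Put $m=\lfloor\beta n\rfloor$. Fix a small $t>0$ and $0<\xi\le t\min(\beta,1-\beta)/6$, and apply Lemma A.3 with the fractions $t$ and $1$.

Outside the first $\lceil tK\rceil$ cells, the number of members of $V$ is within $4\xi n$ of $(1-t)\beta n$. The first $\lceil tK\rceil$ cells contain $(t+o(1))n$ samples. We can therefore change $V$ within those cells to obtain a set $V'$ of size exactly $m$.

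In every other cell that does not fail, the clean members of $V'$ have loss $\ell_0$ and the poisoned members have loss $0$. Since $|V_1|\le(\beta-\rho\beta_2+\xi)n$,

$$m\,\epsilon(V';\alpha)\le\ell_0(\beta-\rho\beta_2+\xi)n+2(t+\xi+o(1))n.\tag{6}$$

Let $V^*$ be any minimizer of Equation 2, so that Equation 6 also holds for $V^*$. Every clean sample has loss at least $\ell_0$ under every model, which gives $\ell_0|V_1^*|\le m\,\epsilon(V^*;\alpha)$. It follows that

$$|V_2^*|=m-|V_1^*|\ge\Bigl(\rho\beta_2-\xi-\frac{2(t+\xi)}{\ell_0}-o(1)\Bigr)n.$$

The constant $\ell_0$ was fixed before $t$ and $\xi$. For sufficiently small $t$ and large $n$, the last bound is at least $(1-\eta)|S_2|$, and Equation 6 gives $\epsilon(V^*;\alpha)\le\eta$. □
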